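# Every Polynomial–Time Real Is the Value of a Piecewise–Linear Zero–Sum Game on the Unit Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero–sum games on the unit square can be solved to high precision when the reward is a polynomial. We show that this tractability is lost already for continuous piecewise–linear rewards with finitely many pieces and rational coefficients. Every real number computable to $N$ bits in time $2^{o(\sqrt N)}$, and hence every polynomial–time real, is exactly the value of such a game. Moreover, there is one fixed game of this kind whose value no deterministic algorithm computes to $N$ bits in time $2^{o(\sqrt N)}$. This lower bound needs no complexity assumption. Both results also hold for piecewise–polynomial rewards of any prescribed finite smoothness $m$. When the game is part of the input and the Exponential Time Hypothesis holds, the time needed for accuracy $\epsilon$ is $\epsilon^{-\Theta(1/m)}$, up to factors polynomial in the size and norm of the game.

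## Introduction

The simplest continuous game has two agents with opposite interests, each choosing a number in $[0,1]$. If the reward is continuous, the game has a value in mixed strategies (Glicksberg 1952). If the reward is a polynomial, there are finitely supported optimal strategies (Dresher, Karlin, and Shapley 1950), and semidefinite programming finds them (Parrilo 2006). The method extends to single–controller stochastic games (Shah and Parrilo 2007).

Bonomi et al. (2012) extended it further to switching controllers. They also proposed a treatment of arbitrary rewards: replace the reward by a polynomial and solve the resulting game. Their experiments expose a gap between function classes. At degree 20, the approximation error is about $10^{-4}$ or less for exponentials and sines, but stays above $10^{-2}$ for piecewise–linear functions. One may suspect that polynomials are merely the wrong tool here. A piecewise–linear function is a finite rational object, and its maximum and pure maxmin are rational numbers that can be computed exactly. Could a method tailored to the pieces solve these games as well as semidefinite programming solves polynomial games?

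Little is known about this question. Glicksberg and Gross (1953) showed that rational–function rewards can have transcendental values and singular optimal strategies. Kroupa and Majer (2014) gave an algorithm for piecewise–linear games that satisfy a sufficient condition for finitely supported equilibria. The double oracle method converges on continuous games (Adam et al. 2021), but convergence does not determine the cost of precision. Zero–sum games with exponentially many actions, described by a circuit, are EXP–hard (Feigenbaum, Koller, and Shor 1995). There the circuit can compute, whereas a piecewise–linear function of two variables has only finitely many affine pieces.

We answer the question in the negative. Our contributions are the following.

- **Values.** Every real computable to $N$ bits in time $2^{o(\sqrt N)}$, or in space $o(N)$, is the value of a piecewise–linear game with rational data (Theorem 6). Examples are $\pi$, $e$, $\zeta(3)$ and Euler's constant. In contrast, polynomial games with rational data have algebraic values.
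- **One intractable game.** For some fixed piecewise–linear game and some $c>0$, no deterministic algorithm computes $N$ bits of the value in time $O(2^{c\sqrt N})$ (Theorem 8).
- **The price of precision.** Both results persist at every finite order of smoothness $m$. Approximating the reward and then solving costs $\epsilon^{-O(1/m)}$ (Proposition 1). Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant factor (Theorem 9).

In our construction, a mixed strategy of agent 1 records a computation and agent 2 audits the record. The auditing device goes back to Glicksberg and Gross. The new difficulties are quantitative. A computation of length $2^{n}$ must fit into an interval at resolution $2^{-O(n)}$, cheating must be deterred by bounded rewards, and infinitely many computations must share the interval with no interference at all. We overcome them with Baker's theorem on linear forms in logarithms, an interactive proof, and a system of vouchers that rations computation time. Theorem 6 is similar in spirit to the description of entropies of multidimensional shifts by Hochman and Meyerovitch (2010), although our necessary and sufficient conditions do not coincide.

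## Game model and solution concepts

A *game on the square* is a continuous function $r:[0,1]^2\to\mathbb R$. Agent 1 chooses $x$ and maximizes, and agent 2 chooses $y$ and minimizes. The *value* is
$$\max_{\sigma_1}\min_{\sigma_2}\ \mathbb E_{x\sim\sigma_1,\,y\sim\sigma_2}[r(x,y)],$$
where $\sigma_1,\sigma_2$ range over probability measures. A one–state stochastic game with reward $r$ and discount factor $\gamma$ has this value divided by $1-\gamma$. Hence our lower bounds apply to the switching–controller model of Bonomi et al.

A *spline* is a function given by a formula built from $x$, $y$ and rational constants using $+$, $\times$, $\max$ and $\min$. Its *size* is the length of the formula. It is *piecewise linear* if every product has a constant factor.

A *1–spline game* is a game with a piecewise–linear reward. For $m\ge2$, an *$m$–spline game* is a game whose reward is a spline with Lipschitz partial derivatives of order $m-1$. A *norm* of an $m$–spline game is an integer $\Lambda\geq 1$ that bounds $|r|$, the partial derivatives of order less than $m$, and their Lipschitz constants.

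A real $\alpha$ is *computable in time* $T(N)$ if a deterministic Turing machine, given $N$, outputs an integer within $1$ of $2^N\alpha$ in $T(N)$ steps. Computability in bounded space is defined likewise, with a write–only output tape.

Throughout, $m$ is fixed, and multiplicative constants in $O(\cdot)$ may depend on it. Constants called *absolute* do not.

## Equilibrium approximation with spline games

We first record what the approximate–then–solve approach achieves. The argument is standard, and it serves as the benchmark for our lower bounds.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Given an $m$–spline game of size $\ell$ with norm $\Lambda$, and $\epsilon\in(0,1]$, the value can be approximated within $\epsilon$ in time $O\big((\ell\,(\Lambda/\epsilon)^{1/m})^{C}\big)$. In particular, the value of a fixed $m$–spline game is computable in time $O(2^{CN/m})$.*

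*Proof.* Cut $[0,1]$ into $k$ equal intervals and put $m$ equally spaced nodes in each. Let $\phi(x)\in\mathbb R^{km}$ list the Lagrange basis polynomials of the interval containing $x$, padded with zeros. Let $R$ be the matrix of the values of $r$ at pairs of nodes.

Interpolation reproduces Taylor polynomials of degree $m-1$, so
$$|r(x,y)-\phi(x)^TR\,\phi(y)|=O(\Lambda k^{-m}).$$
A suitable $k=O((\Lambda/\epsilon)^{1/m})$ makes this at most $\epsilon/2$. Restricting both agents to a uniform grid of mesh $\Theta(\epsilon/\Lambda)$ costs at most another $\epsilon/2$.

It remains to compute $\max_{u\in P}\min_{w\in P}u^TRw$, where $P$ is the convex hull of the vectors $\phi(x)$ over the grid. Optimizing a linear function over $P$ means optimizing $k$ univariate polynomials over arithmetic progressions. This takes polynomial time, by isolating the roots of their derivatives. For rational polytopes, polynomial–time optimization and separation are equivalent (Grötschel, Lovász, and Schrijver 1988). So we can separate over, and then solve, the linear program
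$$\max\{t:\ u\in P,\ t\le u^TRw\ \text{ for all } w\in P\}$$
in time polynomial in $k$, $\ell$ and $\log(2\Lambda/\epsilon)$. □

## Encoding computations in games

We first reduce the design of a game to the design of a linear production process. We then describe the machines to be simulated, simulate one input, and finally simulate all inputs at once.

### Token systems

A *token* has a type $q$ from a finite set and a position $t\in[0,1]$. We write $[q,t]$ for the unit mass at this token.

A *token system* is a finite list of rules. Rule $a$ has a domain $J_a\subseteq[0,1]$, which is a closed rational interval or a rational point. It also has a rational reward $w_a$ and an effect
$$\Delta_a(x)=\sum_i c_i\,[q_i,\omega_i x]\qquad(x\in J_a).$$
The sum is finite, $c_i$ and $\omega_i>0$ are rational, and $\omega_iJ_a\subseteq[0,1]$. Negative terms consume tokens and positive terms produce them.

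A *plan* assigns a finite non–negative measure $\mu_a$ on $J_a$ to each rule. Its *mass* is $\sum_a\mu_a(J_a)$, its *reward* is $\sum_aw_a\mu_a(J_a)$, and its *net output* is $\sum_a\int\Delta_a\,d\mu_a$.

*Prices* are functions $\psi_q\in C^{m+1}[0,1]$, one per type, such that no rule is profitable:
$$w_a+\psi(\Delta_a(x))\le0\qquad\text{for all }a\text{ and }x\in J_a.\tag{1}$$
Here $\psi([q,t])=\psi_q(t)$, extended linearly. We set $\|\psi_q\|=\max_{k\le m+1}\sup|\psi_q^{(k)}|$ and $\|\psi\|=\sum_q\|\psi_q\|$.

**Lemma 2.** *Let $\sigma$ be a sum of tokens of distinct types at position $1$. Suppose that a plan has net output $-\sigma$ and reward $v$, and that prices $\psi$ satisfy $\psi(\sigma)=v$. Let $M\geq1$ be an integer bounding both the mass of the plan and $4\|\psi\|$. Then some $m$–spline game has value $v$.*

*This game can be written down in polynomial time from the system, $\sigma$ and $M$. Its norm is polynomial in $M$, the length of the system and the largest magnitude of a number in it.*

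*Proof.* We first define an auxiliary game. Agent 1 chooses a rule $a$ and a point $x\in J_a$, or stays idle, which means $w=0$ and $\Delta=0$. Agent 2 chooses a *test* $f$, or stays idle, which means $f=0$. A test vanishes on all types but one. On that type it is one of
$$\pm(y-t)_+^m\quad(y\in[0,1]),\qquad\qquad\pm(1-t)^k\quad(0\le k\le m).$$
The reward is
$$Mw_a+M\,f\big(\sigma+M\Delta_a(x)\big).$$

Agent 1 can play $\mu/M$ and stay idle with the remaining probability. This yields exactly $v$ against every action. For agent 2, Taylor's formula gives
$$\psi_q(t)=\sum_{k=0}^m\frac{\psi_q^{(k)}(1)}{k!}(t-1)^k+\frac{(-1)^{m+1}}{m!}\int_0^1\psi_q^{(m+1)}(y)\,(y-t)_+^m\,dy .$$
Thus $\psi=\int f\,d\nu(f)$ for a non–negative measure $\nu$ on tests, of mass at most $4\|\psi\|\le M$. If agent 2 plays $\nu/M$ and otherwise stays idle, the reward is
$$\psi(\sigma)+M\big(w_a+\psi(\Delta_a(x))\big)\le v.$$
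So the auxiliary game has value $v$.

Each agent's actions form finitely many families, each parametrized by an interval or a point. On a pair of families $(a,b)$ the reward $r_{ab}$ is a spline of the required smoothness. It remains to glue these functions on the square.

*Case $m=1$.* Parametrize the families affinely by rational intervals $X_a\subseteq[0,1]$ and $Y_b\subseteq[0,1]$, separated by gaps of length at least $\zeta$. Let $\pi_a,\pi_b$ be the nearest–point maps onto these intervals, and let $H$ bound all $|r_{ab}|$. Define the piecewise–linear function
$$r(x,y)=\max_a\min_b\Big[r_{ab}(\pi_ax,\pi_by)-\tfrac{4H}{\zeta}|x-\pi_ax|+\tfrac{4H}{\zeta}|y-\pi_by|\Big].$$
Let $y\in Y_b$, and let $X_{a^*}$ be an interval nearest to $x$. Bound each inner minimum by its term $b$. For $a\ne a^*$ that term is at most $H-2H=-H$. Hence $r(x,y)\le r_{a^*b}(\pi_{a^*}x,y)$, and agent 2's strategy still guarantees $v$.

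Similarly, if $x\in X_a$ and $Y_{b^*}$ is nearest to $y$, then $r(x,y)\ge r_{ab^*}(x,\pi_{b^*}y)$. So agent 1's strategy also still guarantees $v$.

*Case $m\ge2$.* Let $h$ be a non–decreasing $C^m$ spline equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Cut $[0,1]$ into equal blocks, one for each non–idle family, with local coordinate $t\in[0,3]$. A point of a block stands for a lottery. With probability $h(t)-h(t-2)$, it plays the action at fraction $h(t-1)$ of the family's interval. Otherwise it stays idle.

The expected reward is an $m$–spline game. Its actions are mixed actions of the auxiliary game and include all the pure ones, so its value is $v$.

In both cases the bounds on size and norm follow from the formulas. □

### Verifiers

A *verifier* has finitely many states and three counters $g\in\mathbb N^3$. Each state carries one instruction:

- increment a counter;
- test a counter, going to one state if it is zero, and otherwise decrementing it and going to another;
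- let a chooser pick one of two states;
- pick one of two states by a fair coin;
- accept.

The chooser sees the whole past, as in games against nature (Papadimitriou 1985). Rejection is an endless loop. On input $n$, the verifier starts in state $s$ with counters $(n,0,0)$.

A verifier *certifies* a set $L$ of positive integers if the following conditions hold.

- For $n\in L$, some strategy of the chooser accepts within $2^n$ steps, whatever the coins.
- For $n\notin L$, every strategy accepts with probability at most $1/2$.

We use the classical simulation of tapes by counters (Minsky 1967). Two counters hold the two halves of a tape as digits, and the third is used for multiplication and division by the base. A Turing machine with choice and coin moves is thus simulated with the same acceptance probabilities. A run of $t$ steps in space $S$, counting the binary input, takes $t\,2^{O(S)}$ steps. For one–tape machines over a fixed alphabet, the number of states grows by a constant factor.

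The next lemma handles computations that use much space. It is essentially due to Fortnow and Lund (1993). The proof below uses the degree reduction of Shen (1992) and the layer–by–layer verification of Goldwasser, Kalai, and Rothblum (2015).

**Lemma 3.** *For every deterministic Turing machine $\mathcal T$ there is a verifier with the following properties. If $\mathcal T$ accepts the integer $z\ge1$ within $T$ steps, where $T\ge\max(z,2)$, then some strategy accepts $z$ surely within $2^{O(\log^2T)}$ steps. If $\mathcal T$ does not accept $z$, every strategy accepts with probability at most $1/2$.*

*Proof.* At polynomial cost in $T$, we may take $\mathcal T$ to have one tape and to signal acceptance by a permanent symbol in cell $0$. Recording the head and state in the cell contents, each row of the computation follows from the previous one by a rule on three adjacent cells.

The chooser first picks $k$ with $2^{k-3}\ge z$. We verify acceptance after $2^{k-3}$ steps on a cyclic tape of $2^k-1$ cells, which is too long for wrap–around to occur.

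Let $A$ be the matrix of multiplication by a primitive element of $\mathbb F_{2^k}$, and fix a non–zero $e\in\mathbb F_2^k$. Identify cell $i$ with $A^ie$, and let the zero vector hold a blank. Encode cell contents in a field $\mathbb F$ of characteristic two. The local rule is then a polynomial $\Phi$ whose degree is bounded by a constant $D\geq1$.

Let $P_0\in\mathbb F[\xi_1,\dots,\xi_k]$ be the multilinear extension of the first row. For each step of $\mathcal T$, apply the first operation below once, and then the second for $i=1,\dots,k$:
$$P\mapsto\Phi\big(P(A^{-1}\xi),P(\xi),P(A\xi)\big),\qquad P\mapsto(1-\xi_i)P|_{\xi_i=0}+\xi_iP|_{\xi_i=1}.$$
The second operation preserves values on $\mathbb F_2^k$ and raises no degree. So each round ends with the multilinear extension of the next row.

We obtain polynomials $P_0,\dots,P_R$ of total degree at most $Dk$, where $R=2^{k-3}(k+1)$. Each value $P_j(\xi)$ is an explicit function of the values of $P_{j-1}$ at three explicit points. Take $|\mathbb F|=2^{O(k)}$ with $|\mathbb F|\ge4DkR$.

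The machine stores a claim "$P_j(\xi)=b$", beginning with the claim that $P_R(e)$ is the acceptance symbol. For $j>0$, let $c$ be the curve of degree at most two that visits the three points at three fixed parameters. The chooser writes a univariate polynomial $f$ of degree at most $2Dk$. The machine rejects unless the values of $f$ at those parameters yield $b$. It then draws $t\in\mathbb F$ uniformly and passes to the claim "$P_{j-1}(c(t))=f(t)$". For $j=0$ it checks the claim directly, by summing over $\mathbb F_2^k$.

If the first claim is true, choosing $f=P_{j-1}\circ c$ always succeeds. If a claim is false and the check is passed, then $f\ne P_{j-1}\circ c$. The next claim is then true with probability at most $2Dk/|\mathbb F|$. Over $R$ rounds the error is at most $1/2$.

The machine needs space $O(k^2)$ and time $2^{O(k^2)}$, and an honest chooser takes $k=O(\log T)$. Now simulate it with counters. □

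### Simulation of one input

Set $\lambda=1/2$ and $\rho=3/256$. A number $x>0$ *encodes* $g\in\mathbb Z^3$ if $x=2^k3^{g_1}5^{g_2}7^{g_3}$ for some $k\in\mathbb Z$. Prime encodings of counters are classical (Conway 1987). Here the free power of two lets us keep all the positions used for input $n$ inside $[\rho^n,2\rho^n)$. This interval contains exactly one point encoding each $g$, and $\rho^n$ encodes $(n,0,0)$.

We need the following special case of Baker's theorem (Baker 1975, Theorem 3.1). There is an absolute constant $\kappa_0$ such that
$$|k\log2+h_1\log3+h_2\log5+h_3\log7|\ge H^{-\kappa_0}\tag{2}$$
for every non–zero integer vector $(k,h_1,h_2,h_3)$ whose entries have magnitude at most $H$, where $H\ge2$.

**Lemma 4.** *There is an absolute integer $\kappa$ with the following property. Let a verifier with $\ell$ states certify $L$. Then one can construct a token system with $O(\ell)$ rules, zero rewards, coefficients from a fixed finite set, and a type $\mathsf T$, such that for every $n\ge1$:*

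*(i) if $n\in L$, a plan of mass $O(n\,32^n)$ has net output $-[\mathsf T,\lambda^n]$;*

*(ii) if $n\notin L$, there are prices $\psi^{(n)}$ with $\|\psi^{(n)}\|=O(\ell n^2\,2^{\kappa(2m+2)n})$ for which $\beta_n=-\psi^{(n)}_{\mathsf T}$ takes values in $[0,1]$, equals $1$ at $\lambda^n$, and vanishes outside $[0.9\lambda^n,1.1\lambda^n]$.*

*Proof.* **Step 1: moves.** Positions do not reveal whether a counter is zero. So the outcome of each test is guessed, and the guess creates a token $\mathsf Z_i$ that must justify it later. With $e_j$ the unit vectors, the *moves* on pairs (type, $g\in\mathbb Z^3$) are:

| type | possible replacements |
|---|---|
| $q$ increments $j$ | $(q',g+e_j)$ |
| $q$ tests $j$ | $(q',g)+(\mathsf Z_j,g)$, or $(q'',g-e_j)+(\mathsf Z_0,g-e_j)$ |
| $q$ chooses | $(q',g)$, or $(q'',g)$ |
| $q$ tosses a coin | $\frac12(q',g)+\frac12(q'',g)$ |
| $q$ accepts | nothing |
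| $\mathsf Z_i$, $0\le i\le3$ | $(\mathsf Z_i,g-e_j)$, for any $j\in\{1,2,3\}\setminus\{i\}$ |

Every move has the form $(q,g)\to\sum_ic_i(q_i,g+h)$, with a single displacement $h\in\{0,\pm e_1,\pm e_2,\pm e_3\}$.

Define a *defect* $d(q,g)\in[0,1]$ as follows.

- For a verifier state $q$ and $g\in\mathbb N^3$, it is one minus the supremum of the acceptance probability from $(q,g)$. For $g\notin\mathbb N^3$ it is $0$.
- The defect of $(\mathsf Z_0,g)$ is $0$ if $g\in\mathbb N^3$, and $1$ otherwise.
- For $j\geq1$, the defect of $(\mathsf Z_j,g)$ is $0$ if $g\in\mathbb N^3$ and $g_j=0$, and $1$ otherwise.

Every move satisfies
$$d(q,g)\le\sum_ic_i\,d(q_i,g+h).\tag{3}$$
Indeed, for a legal step of the verifier this follows from the definition of the acceptance probability. A wrong guess creates a token of defect $1$. A $\mathsf Z$–move cannot lead from defect $1$ to defect $0$.

**Step 2: rules.** For a finite set $F$, let $\langle F\rangle$ be the set of products of its elements, including $1$. Put
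$$\mathcal W=\langle\rho\rangle\cdot[\rho,2\rho]=\bigcup_{n\ge1}[\rho^n,2\rho^n].$$
A *multiplier* for a displacement $h$ is a number $\omega\in(1/2,2)$ that encodes $h$. For $x\in[\rho^n,2\rho^n)$, some multiplier for $h$ keeps $\omega x$ in this interval. The rules are:

| | effect | intended domain $D_a$ |
|---|---|---|
| (a) | $-[\mathsf T,x]+[\mathsf R,x]+[\mathsf U,x]$ | $\langle\lambda\rangle$ |
| (b) | $-[\mathsf R,\lambda x]+[\mathsf R,\rho x]$ | $\langle\lambda,\rho\rangle$ |
| (c) | $-[\mathsf U,\lambda x]+16[\mathsf U,\rho x]$ | $\langle\lambda,\rho\rangle$ |
| (d) | $-[\mathsf R,x]+[s,x]$ | $\langle\rho\rangle$ |
| (e) | $-[\mathsf U,x]+[\mathsf V,x]$ | $\langle\rho\rangle$ |
| (f) | $-[\mathsf Z_i,x]$ | $\langle\lambda\rangle$ |
| (g) | $-[\mathsf V,x]$, and $-[\mathsf V,x]+[\mathsf V,\omega x]$ for every multiplier $\omega$ | $\mathcal W$ |
| (h) | $-[q,x]-[\mathsf V,x]+\sum_ic_i[q_i,\omega x]$ for every move and every multiplier $\omega$ for its displacement | $\mathcal W$ |

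Rules (a)–(e) turn a task $\mathsf T$ at $\lambda^n$ into one run of the verifier and $16^n$ vouchers $\mathsf V$, all at $\rho^n$. Every move costs one voucher.

The intended domains are not intervals, so we enforce them by *guards*. Each has the form $D_a=\langle F\rangle\cdot J$, where $J$ is $\{1\}$ or $[\rho,2\rho]$. Give rule $a$ the actual domain $[0,\max J]$, and let it also produce a token $[\mathsf G_a,x]$ of a new type. Add the rules
$$-[\mathsf G_a,\omega x]+[\mathsf G_a,x]\quad(\omega\in F,\ x\in[0,1]),\qquad\qquad-[\mathsf G_a,x]\quad(x\in J).\tag{4}$$

**Step 3: the plan.** Let $n\in L$. Apply (a), follow (b) and (c) through the points $\lambda^{n-j}\rho^j$, and apply (d) and (e).

Next follow the accepting strategy with (h), weighting each history by its probability and staying in $[\rho^n,2\rho^n)$. These moves have total weight at most $2^n$, and all counter vectors satisfy $|g|_1\le2^{n+1}$. Move each $\mathsf Z$–token to $g=0$. Its position is then a power of two, so (f) removes it.

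In total we use at most $2^n+2\cdot4^n\le16^n$ vouchers. Each reaches its place of use in at most $3\cdot2^n$ applications of (g), and unused vouchers are discarded. The mass so far is $O(32^n)$.

Every rule was applied in its intended domain, at a point $x\ge\rho^n>2^{-7n}$. So each guard token is removed by at most $7n+1$ applications of (4). This proves (i).

**Step 4: discontinuous prices.** Let $n\notin L$. Put $\tau=4\cdot16^n$ and $g^0=(n,0,0)$, and define
$$t(g)=\max\{0,\ \tau-|g-g^0|_1\},\qquad\Pi=[\rho^n/4,\,8\rho^n].$$
From now on, the distance between $x,x'>0$ means $|\log x-\log x'|$.

Let $\Gamma$ be the set of numbers that encode some $g$ with $|g|_1\le\tau+n$. If two points of $\Gamma$ are at distance at most $1$, the exponents of their ratio have magnitude at most $8(\tau+n)\le2^{10n}$. By (2), there is an absolute integer $\kappa\ge12$ such that distinct points of $\Gamma$ are more than $4\delta$ apart, where $\delta=2^{-\kappa n}$. Note that $\delta\le\rho^n/16$. We say *near* for "within distance $\delta$".

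Define functions on $(0,\infty)$, equal to zero wherever not specified:

- $u_{\mathsf T}=-1$ near $\lambda^n$;
- $u_{\mathsf R}=-2$ and $u_{\mathsf U}=16^{-j}$ near $\lambda^{n-j}\rho^j$, for $0\le j\le n$;
- $u_{\mathsf V}=16^{-n}$ on $\Pi$;
- if $q$ is a verifier state or some $\mathsf Z_i$, then $u_q(x)=-16^{-n}d(q,g)\,t(g)$ when $x\in\Pi$ is near a point of $\Gamma$ that encodes $g$.

They are well defined, bounded by $4$ in magnitude, and zero below $\rho^n/4$. Ignoring guard tokens, we claim that
$$u(\Delta_a(x))\le0\quad\text{whenever }x\text{ is near a point }z\in D_a.\tag{5}$$

For rules (a)–(f), write $z=\lambda^i\rho^j$. If $j>n$, all positions involved lie below $\rho^n/4$ and (5) is trivial. Otherwise $z$, $\lambda z$ and $\rho z$ belong to $\Gamma$, and the separation of $\Gamma$ leaves the following cases.

- Rule (a) gives $1-2+1=0$ if $i=n$, and $0$ otherwise.
- Rules (b) and (c) involve non–zero terms only if $i+j=n-1$. They then give $2-2=0$ and $-16^{-j}+16\cdot16^{-j-1}=0$.
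- Rule (d) gives $2-4d(s,g^0)$ if $j=n$. This is non–positive because $n\notin L$ implies $d(s,g^0)\ge1/2$. For $j\ne n$ the rule gives $u_s(x)\le0$.
- Rule (e) gives $-16^{-n}+16^{-n}=0$ if $j=n$. For $j\neq n$ both terms vanish.
- Rule (f) gives $0$, because $z$ encodes $0$ and $d(\mathsf Z_i,0)=0$.

For rules (g) and (h), let $z\in[\rho^j,2\rho^j]$. All positions involved lie in $[e^{-\delta}\rho^j/2,\ 4e^\delta\rho^j]$. This interval is disjoint from $\Pi$ if $j\ne n$, and then every term vanishes. It is contained in $\Pi$ if $j=n$, which settles (g).

For (h) with $j=n$, inequality (5) is clear if $u_q(x)=0$, since the remaining terms are non–positive. Otherwise $x$ is near a point encoding some $g$ with $t(g)>0$. Then $\omega x$ is near a point of $\Gamma$ encoding $g+h$. By (3),
$$\begin{aligned}16^n\,u(\Delta_a(x))&=d(q,g)\,t(g)-1-t(g+h)\sum_ic_i\,d(q_i,g+h)\\&\le d(q,g)\big(t(g)-t(g+h)\big)-1\ \le\ 0.\end{aligned}$$
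This proves (5).

**Step 5: smooth prices.** Fix a smooth probability density $\eta$ supported in $[-1/2,1/2]$, and set
$$\psi_q(x)=\int u_q(xe^{\delta y})\,\eta(y)\,dy,\qquad \psi_q(0)=0.$$
These functions vanish on $[0,2\delta]$. Their $k$–th derivatives with respect to $\log x$ are $O(\delta^{-k})$, so $\|\psi_q\|=O(\delta^{-2m-2})$. The function $-\psi_{\mathsf T}$ has the properties required of $\beta_n$.

All effects commute with dilations. Hence (5) implies $\psi(\Delta_a(x))\le0$ for $x$ within $\delta/2$ of $D_a$, still ignoring guards. The same holds for $x<\delta$, where every term vanishes. Elsewhere $\psi(\Delta_a(x))\le17\cdot4=68$.

It remains to price the guards. Take $68$ times the indicator of
$$\{x\ge3\delta/4:\ x\text{ is at distance at least }\delta/4\text{ from }D_a\},$$
and smooth it in the same way, with radius $\delta/8$. The resulting function $\varphi_a\ge0$ vanishes on $D_a\cup[0,\delta/2]$ and has norm $O(\delta^{-2m-2})$. It dominates $\psi(\Delta_a(x))$ on the actual domain of $a$. Set
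$$\psi_{\mathsf G_a}(x)=-\sum_{z\in\langle F\rangle}\varphi_a(zx).$$

We check (1). Rule $a$, with its guard token included, is unprofitable because $\psi_{\mathsf G_a}\le-\varphi_a$. The first rule of (4) is unprofitable because $\omega\langle F\rangle\subseteq\langle F\rangle$. The second is unprofitable because $zx\in D_a$ for $x\in J$, so that $\psi_{\mathsf G_a}$ vanishes on $J$.

Only the $O(n^2)$ elements $z\ge\delta/2$ contribute to the sum, and dilation by $z\le1$ does not increase the norm. Summing over the $O(\ell)$ types proves (ii). □

### Simulation of all inputs

We now offer agent 1 a prize for each input, which can be collected only by completing the corresponding task.

**Theorem 5.** *For every $m\geq1$ there is a power of two $B$, with $\log_2B\le bm$ for an absolute constant $b$, such that the following holds. If verifiers certify $L_1,\dots,L_k$, then*
$$\sum_{j=1}^k\sum_{n\in L_j}B^{-n}$$
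*is the value of an $m$–spline game. The game can be constructed in polynomial time from the verifiers, and its norm is polynomial in their total number of states.*

*Proof.* Under disjoint union of systems, plans and prices add. So it suffices to meet the hypotheses of Lemma 2 for one set $L$, certified with $\ell$ states. Put
$$\theta=1/64,\qquad K=(2\kappa+1)(m+1)+1,\qquad B=2^K/\theta .$$
Add to the system of Lemma 4 three types, a clock $\mathsf C$, an entitlement $\mathsf E$ and a prize $\mathsf P$, with the following rules:

| | effect | domain | reward |
|---|---|---|---|
| tick | $-[\mathsf C,x]+\theta[\mathsf C,\lambda x]+\theta[\mathsf E,\lambda x]$ | $[0,1]$ | $0$ |
| waive | $-[\mathsf E,x]$ | $[0,1]$ | $0$ |
| claim | $-[\mathsf E,x]+[\mathsf P,x]+[\mathsf T,x]$ | $[0,1]$ | $0$ |
| lift | $-[\mathsf P,\lambda x]+\lambda^K[\mathsf P,x]$ | $[0,1]$ | $0$ |
| cash | $-[\mathsf P,x]$ | $\{1\}$ | $1$ |

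Let $\sigma=[\mathsf C,1]$ and $v=\sum_{n\in L}B^{-n}$.

*The plan.* Ticking forever consumes $\sigma$ and produces $\theta^n[\mathsf E,\lambda^n]$ for each $n\ge1$. Waive this entitlement if $n\notin L$. If $n\in L$, claim it, remove the task by Lemma 4(i), lift the prize $n$ times, and cash it. This earns $\theta^n\lambda^{Kn}=B^{-n}$.

The plan has net output $-\sigma$ and reward $v$. Its mass is $\sum_n\theta^n\,O(n\,32^n)=O(1)$.

*The prices.* On the types of Lemma 4, use $\sum_{n\notin L}(2\lambda^n)^K\psi^{(n)}$. The rules of that lemma have zero reward, so this non–negative combination satisfies (1) for them. On the new types set
$$\psi_{\mathsf P}(x)=x^K,\qquad\psi_{\mathsf E}(x)=x^K\Big(1-\sum_{n\notin L}\beta_n(x)\Big),\qquad\psi_{\mathsf C}(x)=\sum_{n\ge1}\theta^n\psi_{\mathsf E}(\lambda^nx).$$

On the support of $\beta_n$, the derivatives of $x^K$ up to order $m+1$ are $O(2^{-(K-m-1)n})$. Moreover $K-m-1=\kappa(2m+2)+1$. So both series over $n\notin L$ have terms of norm $O(\ell n^22^{-n})$, and they converge in $C^{m+1}$. The series for $\psi_{\mathsf C}$ then converges too, and $\|\psi\|=O(\ell)$.

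The rules tick, lift and cash satisfy (1) with equality. The $\beta_n$ have disjoint supports, so $\psi_{\mathsf E}\ge0$, which settles waive. For claim,
$$-\psi_{\mathsf E}(x)+\psi_{\mathsf P}(x)+\psi_{\mathsf T}(x)=\sum_{n\notin L}\big(x^K-(2\lambda^n)^K\big)\beta_n(x)\le0 .$$

Finally, $\psi_{\mathsf E}(\lambda^n)$ equals $\lambda^{Kn}$ for $n\in L$ and $0$ for $n\notin L$. Hence $\psi(\sigma)=\psi_{\mathsf C}(1)=v$. Lemma 2 applies with $M=O(\ell)$. □

## Values and complexity of spline games

### Numbers that occur as values

**Theorem 6.** *Let $\alpha$ be computable in time $2^{o(\sqrt N)}$ or in space $o(N)$. Then for every $m\ge1$, $\alpha$ is the value of an $m$–spline game. In particular, it is the value of a continuous piecewise–linear game on the square with rational data.*

*Proof.* Take $B$ from Theorem 5. The algorithm for $\alpha$ yields integers $a_n$ with $|a_n-B^n\alpha|\le1$. The digits $b_n=a_n-Ba_{n-1}$ satisfy $|b_n|\le B+1$ and
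$$\alpha=a_0+\sum_{n\ge1}b_nB^{-n}.$$
Since $b_n$ is determined by $a_n$ and $a_{n-1}$ modulo $4B$, it is computable in time $2^{o(\sqrt n)}$ or in space $o(n)$, respectively.

For $1\le j\le2B+2$, consider the condition $b_n+B+1\ge j$. Use Lemma 3 in the first case and the counter simulation in the second. We obtain a verifier that accepts surely in $2^{o(n)}$ steps when the condition holds, and with probability at most $1/2$ when it fails.

Choose $n_0$ large, and let all these verifiers reject inputs below $n_0$. They then certify the sets
$$L_j=\{n\ge n_0:\ b_n+B+1\ge j\}.$$
Each $n\ge n_0$ lies in exactly $b_n+B+1$ of these sets. So $\alpha$ differs from $\sum_j\sum_{n\in L_j}B^{-n}$ by a rational number. Apply Theorem 5 and add that number to the reward. □

Once the digits are spread out, Theorem 6 and Proposition 1 give an exact equivalence.

**Corollary 7.** *A set $L$ of positive integers is decidable in time $2^{n^{O(1)}}$, where $n$ is the integer tested, if and only if $\sum_{n\in L}4^{-n^k}$ is the value of a 1–spline game for some integer $k\ge1$.*

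*Proof.* Suppose $L$ is decidable in time $O(2^{n^c})$, and take $k>2c$. Then the sum is computable in time $2^{o(\sqrt N)}$, and Theorem 6 applies. Conversely, $2n^k+3$ bits of the sum determine whether $n\in L$, and Proposition 1 computes them in time $2^{O(n^k)}$. □

### Lower bounds

**Theorem 8.** *There is an absolute constant $c>0$ such that, for every $m\geq 1$, some fixed $m$–spline game has a value that is not computable in time $O(2^{c\sqrt{N/m}})$.*

*Proof.* There is a set $L_0$ of positive integers $k$ that is decidable in time $2^{O(\sqrt k)}$ but not in time $O(2^{\sqrt k})$. This is the diagonalization of Hartmanis and Stearns (1965). On input $k$, simulate for $4^{\lceil\sqrt k\rceil}$ steps the machine whose index is the exponent of $2$ in $k$, and give the opposite answer.

By Lemma 3, some verifier accepts each $k\in L_0$ surely in $2^{O(k)}$ steps, and accepts other inputs with probability at most $1/2$. Precede it by a division of the input by a large constant $C_0$, rejecting if there is a remainder. The result certifies $\{C_0k:k\in L_0\}$. By Theorem 5,
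$$\alpha=\sum_{k\in L_0}B^{-C_0k}$$
is the value of an $m$–spline game.

Approximate $B^{C_0k}\alpha$ within $1/8$ and round to the nearest integer. The result is odd exactly when $k\in L_0$. This uses $N\le(C_0b+3)mk$ bits of $\alpha$. If $c\sqrt{C_0b+3}\le1/2$, an algorithm for $\alpha$ running in time $O(2^{c\sqrt{N/m}})$ would decide $L_0$ in time $O(2^{\sqrt k})$, a contradiction. □

When the game is part of the input, the exponent can be determined up to a constant factor. The Exponential Time Hypothesis (Impagliazzo and Paturi 2001) states that, for some $s_0>0$, no deterministic algorithm decides 3–SAT with $k$ variables in time $O(2^{s_0k})$.

**Theorem 9.** *(i) Computing the value of a given 1–spline game to $N$ bits, with $N$ in unary, is EXP–hard and can be done in exponential time.*

*(ii) Assume the Exponential Time Hypothesis. There is an absolute constant $c>0$ such that, for every $m\geq1$, no deterministic algorithm approximates within $\epsilon$ the values of $m$–spline games of size $\ell$ and norm $\Lambda$ in time $\mathrm{poly}(\ell,\Lambda)\,\epsilon^{-c/m}$.*

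*Proof.* Both reductions build a verifier that first checks, using $O(n_0)$ states, that its input is a prescribed integer $n_0$. It then runs a built–in computation, and so certifies either $\{n_0\}$ or the empty set. Theorem 5 turns it into a game of value $B^{-n_0}$ or $0$.

(i) Fix a language in EXP and a word $w$. Load the integer that encodes $w$ by repeated doubling, using $O(|w|)$ states, and run the verifier of Lemma 3. This takes $2^{\mathrm{poly}(|w|)}$ steps, so $n_0=\mathrm{poly}(|w|)$ suffices. Then $\mathrm{poly}(|w|)$ bits of the value decide whether $w$ is in the language. For the upper bound, a piecewise–linear formula has a norm at most exponential in its size, and Proposition 1 applies.

(ii) Given a 3–CNF formula with $k$ variables, build a one–tape machine with $\mathrm{poly}(k)$ states that chooses an assignment and checks the clauses in space $O(k)$. Its counter simulation takes $2^{O(k)}$ steps. So $n_0\le C_1k$ suffices, for an absolute constant $C_1$. The game has size and norm $\mathrm{poly}(k)$.

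Accuracy $\epsilon=B^{-n_0}/3$ decides satisfiability. The supposed algorithm would do so in time $\mathrm{poly}(k)\,2^{cbC_1k}$. This contradicts the hypothesis if $cbC_1<s_0$. □

## Conclusions

Polynomial games on the square have algebraic values and admit semidefinite formulations. We have shown that finitely many affine pieces already suffice to realize every polynomial–time real as a value. They also suffice to produce a single game whose value is provably not computable in time polynomial in the number of bits. No finite amount of smoothness removes either phenomenon. Under the Exponential Time Hypothesis, smoothness only divides the exponent of $1/\epsilon$, and approximating the reward before solving is optimal up to a constant factor in that exponent.

Two gaps remain. For a fixed game, our unconditional lower bound is $2^{\Omega(\sqrt N)}$, while the upper bound is $2^{O(N)}$. The square root comes from the space used in Lemma 3. For the same reason, the set of values is placed between two complexity classes rather than characterized exactly. We also made no attempt to minimize the number of pieces, and it would be useful to know how many are needed before intractability appears.

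## References

Adam, L.; Horčík, R.; Kasl, T.; and Kroupa, T. 2021. Double oracle algorithm for computing equilibria in continuous games. In *AAAI*.

Baker, A. 1975. *Transcendental Number Theory*. Cambridge University Press.

Bonomi, G.; Gatti, N.; Panozzo, F.; and Restelli, M. 2012. Computing equilibria in two–player zero–sum continuous stochastic games with switching controller. In *AAAI*.

Conway, J. H. 1987. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer.

Dresher, M.; Karlin, S.; and Shapley, L. S. 1950. Polynomial games. In *Contributions to the Theory of Games I*.

Feigenbaum, J.; Koller, D.; and Shor, P. 1995. A game–theoretic classification of interactive complexity classes. In *Structure in Complexity Theory*.

Fortnow, L., and Lund, C. 1993. Interactive proof systems and alternating time–space complexity. *Theoretical Computer Science* 113(1).

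Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3(1).

Glicksberg, I., and Gross, O. 1953. Notes on games over the square. In *Contributions to the Theory of Games II*.

Goldwasser, S.; Kalai, Y. T.; and Rothblum, G. N. 2015. Delegating computation: Interactive proofs for muggles. *Journal of the ACM* 62(4).

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hartmanis, J., and Stearns, R. E. 1965. On the computational complexity of algorithms. *Transactions of the AMS* 117.

Hochman, M., and Meyerovitch, T. 2010. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171(3).

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$–SAT. *Journal of Computer and System Sciences* 62(2).

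Kroupa, T., and Majer, O. 2014. Optimal strategic reasoning with McNaughton functions. *International Journal of Approximate Reasoning* 55(6).

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice–Hall.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31(2).

Parrilo, P. A. 2006. Polynomial games and sum of squares optimization. In *CDC*.

Shah, P., and Parrilo, P. A. 2007. Polynomial stochastic games via sum of squares optimization. In *CDC*.

Shen, A. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39(4).
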